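\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\Kc}{\mathcal{K}_{\rm c}}
\newcommand{\Ks}{\mathcal{K}_{\rm s}}

\title{Which Threshold Tests of a Classifier Are Admissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To show that a classifier beats chance, one often checks whether its empirical ROC curve crosses a boundary. The Kolmogorov--Smirnov test, the median test, and tests based on precision at $m$ or on the true positive rate at a fixed false positive rate all have this form. We ask which of them are admissible for continuous scores, meaning that no test of the same level is uniformly more powerful. Identifying labelings with Young diagrams, we compare the likelihoods gained by different swaps of adjacent labels. Against classifiers with concave ROC curves, this settles the question for smoothly weighted Kolmogorov--Smirnov tests in large samples: the test is admissible at every sample size if its boundary is concave, and inadmissible at all large sample sizes otherwise. We also show that tests at a fixed operating point, including the one-sided median test, are inadmissible in large samples even when the ROC curve is only assumed to lie above the diagonal.
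\end{abstract}

\section{Introduction and Related Work}
Many procedures in machine learning end by testing whether a vector of real-valued scores carries information about binary labels. Classifier-based two-sample tests do so on held-out data \citep{lopez,clemencon}. Membership inference attacks are judged by their true positive rate at a fixed, small false positive rate \citep{carlini}. A decision stump is kept if its best split is significant \citep{miller}. In each case the analyst must choose which thresholds to examine, and how much to demand at each.

{\bf Admissibility}: A minimal requirement on this choice is that no other test of the same level be uniformly more powerful. Consider a test set with 12 examples of each class, and declare success if at least 9 of the 12 highest scores belong to positives. This is the median test, at level about $0.02$. With the labels listed in order of increasing score, it declares success on $1^3 0^9 1^9 0^3$ but not on $0^8 1^4 0^4 1^8$. Neither empirical ROC curve lies above the other. Nevertheless, we will see that the second labeling is at least as likely as the first for \emph{every} classifier with a concave ROC curve, so exchanging the two decisions improves the test. Is this an accident of the example? Does it still happen if all thresholds are examined? What if the ROC curve need not be concave?

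{\bf Related work}: The admissibility of standard two-sample rank tests is a classical question, raised by Lehmann with the Wilcoxon test as the leading example (see \citealp{lehmann}, Chapter~6). We take it up for the other main family of rank tests, those of Kolmogorov--Smirnov type. We know of no earlier finite-sample classification of this family for continuous distributions.

\citet{birnbaum} and \citet{stein} proved that convex acceptance regions are admissible in exponential families, by sending the alternative to infinity. Our Theorem~\ref{thm:convex} is a short application of their method. Convexity of the acceptance region cannot be the whole answer here, since every test we study accepts on a convex set of ROC curves. \citet{eplett} showed that linear rank tests are inadmissible in the sense of Bahadur efficiency, which compares exponential rates rather than exact powers. \citet{li} reports that the median test, among others, is admissible in a nonparametric problem that appears to allow discrete distributions. Admissibility in such a model need not carry over to the continuous one, as \citet{brown} showed for estimation.

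Our starting point is the work of \citet{whitehill} on what an AUC oracle reveals about test labels. He describes a labeling by the ``left-swaps'' that produce it from the sorted labeling, shows that each swap misorders exactly one more pair, and thereby identifies labelings with partitions in a box. He counts the swaps, whereas we weigh each by its effect on the likelihood. That this effect has a fixed sign under monotone likelihood ratios is due to \citet{savage}. Savage's ordering compares only nested ROC curves, so it cannot improve any test considered here.

{\bf Contributions}: (1) We give a finite-sample criterion for inadmissibility against concave ROC curves (Theorem~\ref{thm:pockets}). It implies that the accepted operating points of an admissible test form a locally convex set. (2) We characterize the smoothly weighted Kolmogorov--Smirnov tests that are admissible in large samples against these alternatives (Theorem~\ref{thm:iff}). (3) We prove that tests at a fixed operating point are inadmissible in large samples against the full class of stochastically ordered alternatives (Theorem~\ref{thm:fixed}).

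\section{Notation and Assumptions}
The test set has $n_0\ge1$ negative and $n_1\ge1$ positive examples, and $n=n_0+n_1$. The scores are independent, with continuous distribution $F_0$ for negatives and $F_1$ for positives. We use the same symbol for a measure and its distribution function. The \emph{labeling} $\y\in\{0,1\}^n$ lists the labels in order of increasing score.

The null hypothesis is $F_0=F_1$, under which all labelings are equally likely. We consider two classes of alternatives $F_0\neq F_1$:
\begin{itemize}
\item $\Ks$: the ROC curve lies on or above the diagonal, i.e., $F_0(t)\ge F_1(t)$ for all $t$.
\item $\Kc\subset\Ks$: the ROC curve is concave, i.e., the density of $F_1$ with respect to $(F_0+F_1)/2$ is nondecreasing. This holds for increasing transformations of calibrated scores.
\end{itemize}

A \emph{test} is a measurable function of the two samples of scores, with values in $[0,1]$, that gives the probability of rejecting the null. A \emph{rank test} depends only on $\y$. A test $\psi$ \emph{dominates} $\phi$ against a class $\mathcal K$ if $\mathbb E\psi\le\mathbb E\phi$ throughout the null and $\mathbb E\psi\ge\mathbb E\phi$ throughout $\mathcal K$, with at least one strict inequality. If no test dominates $\phi$, then $\phi$ is \emph{admissible}. Our admissibility results allow arbitrary competitors, and all the dominating tests we construct are rank tests.

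\section{Labelings, Diagrams and Likelihoods}
The \emph{operating point} of a threshold is the pair $(i,j)$ of its numbers of true negatives and true positives. We call the elements of $\{1,\ldots,n_0\}\times\{1,\ldots,n_1\}$ \emph{cells}, order them coordinatewise, and call a downward closed set of cells a \emph{diagram}. The diagram of a labeling is its set of correctly ordered pairs:
\[
D(\y)=\{(i,j):\text{the $i$th lowest negative is below the $j$th highest positive}\}.
\]
A \emph{left-swap} replaces an adjacent $01$ by $10$. It deletes one cell $(i,j)$, and takes place at positions $k$ and $k+1$, where $k=i+n_1-j$. The map $D$ is a bijection from labelings to diagrams; it is the correspondence of \citet{whitehill}, complemented within the box. We identify $\y$ with $D(\y)$. The smallest diagram containing $P=(i,j)$ is the rectangle
\[
R(P)=\{Q:Q\le P\},\qquad\text{with labeling}\qquad 1^{n_1-j}\,0^i\,1^j\,0^{n_0-i}.
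\]

\begin{definition}
For a diagram $A$, the \textbf{threshold test} $\phi_A$ rejects iff $D(\y)\not\subseteq A$.
\end{definition}

A cell $(i,j)$ lies in $D(\y)$ iff some threshold has at least $i$ true negatives and at least $j$ true positives. Equivalently, at least $j$ of the $m=n_0-i+j$ highest scores belong to positives. Hence the median test and the tests based on precision at $m$ or on the true positive rate at a fixed false positive rate all reject iff one given cell lies in $D(\y)$. We call this the \emph{test at the fixed operating point} $(i,j)$.

For a binary word $\w$ of length $k$ and an interval $I$, let
\[
L_I(\w)=\int_{z_1<\cdots<z_k\text{ in }I}\ \prod_{r=1}^k dF_{w_r}(z_r),\qquad L=L_{\mathbb R}.
\]
The probability of $\y$ is $n_0!\,n_1!\,L(\y)$. We will use two facts. First, fixing the score of one letter $c$ gives
\begin{equation}\label{eq:split}
L({\bf u}\,c\,{\bf v})=\int L_{(-\infty,t)}({\bf u})\,L_{(t,\infty)}({\bf v})\,dF_c(t).
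\end{equation}
Second, the average of $L_I$ over all words with $k_0$ zeros and $k_1$ ones is
\begin{equation}\label{eq:average}
F_0(I)^{k_0}F_1(I)^{k_1}/(k_0+k_1)!\,.
\end{equation}
For a distribution $\mu$ on labelings, write $L(\mu)=\sum_\y\mu(\y)L(\y)$.

\begin{proposition}\label{prop:trade}
Let $\nu$ and $\mu$ be distributions on the labelings that $\phi_A$ accepts and rejects, respectively. If $L(\nu)\ge L(\mu)$ throughout $\mathcal K$, with strict inequality somewhere, then $\phi_A+\nu-\mu$ dominates $\phi_A$ against $\mathcal K$.
\end{proposition}
\begin{proof}
The new function takes values in $[0,1]$. Its expectation exceeds that of $\phi_A$ by $n_0!\,n_1!\,(L(\nu)-L(\mu))$, which is zero under the null.
\end{proof}

\section{Tests with a Convex Set of Accepted Operating Points}

\begin{theorem}\label{thm:convex}
Let $\Omega\subseteq[0,n_0]\times[0,n_1]$ be a convex set containing $(0,0)$, $(n_0,0)$ and $(0,n_1)$. The test $\phi$ that rejects iff some operating point lies outside $\Omega$ is admissible against both $\Kc$ and $\Ks$.
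\end{theorem}
\begin{proof}
Suppose $\mathbb E\psi\le\mathbb E\phi$ on the null and $\mathbb E\psi\ge\mathbb E\phi$ on $\Kc$. Fix a continuous distribution $\lambda$ and a threshold $t$. Let $c_P(t)$ be the integral of $\psi-\phi$, with respect to $\lambda^n$, over the event that $t$ has operating point $P$. For $P\notin\Omega$ we have $\phi=1$ on this event, so $c_P(t)\le0$.

Suppose that $c_P(t)<0$ for some $P=(i,j)\notin\Omega$. Choose $(u,v)$ with $ui+vj>ui'+vj'$ for all lattice points $(i',j')\in\Omega$. Comparison with the three given points of $\Omega$ shows that $u,v>0$ and $i,j\ge1$. In particular $0<\lambda(t)<1$. For $T>1$, the distributions
\[
dF_0\propto T^{u\,\mathbb I[z\le t]}\,d\lambda,\qquad dF_1\propto T^{v\,\mathbb I[z>t]}\,d\lambda
\]
form an alternative in $\Kc$. Under it, $\mathbb E(\psi-\phi)$ is a positive multiple of $\sum_{(i',j')}c_{(i',j')}(t)\,T^{ui'+vj'}$. Every positive term has a smaller exponent than the term of $P$, so the sum is negative for large $T$, a contradiction.

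Thus $c_P(t)=0$ for all $P\notin\Omega$. Letting $t$ range over the rationals, we get $\psi=1$ almost everywhere on $\{\phi=1\}$. The inequality at the null $F_0=F_1=\lambda$ then gives $\psi=\phi$ almost everywhere with respect to $\lambda^n$. Taking $\lambda=(F_0+F_1)/2$ shows that $\mathbb E\psi=\mathbb E\phi$ for every continuous pair $(F_0,F_1)$.
\end{proof}

The theorem covers the one-sided Kolmogorov--Smirnov test and the tests based on the best accuracy or the best $F_1$-score over all thresholds, because the sublevel sets of these metrics are half-planes.

\section{Improving a Test by Trading Left-swaps}
Throughout this section the alternative lies in $\Kc$.

{\bf Intuition}: The most likely labeling that $\phi_A$ accepts is $A$ itself. The least likely ones that it rejects are among the rectangles $R(P)$, where $P$ is a minimal cell outside $A$. To pass from $R(P)$ to $A$ we perform one left-swap, at $P$, and undo many others. For a suitable alternative, a single swap may matter more than all the others together. This cannot happen when $P$ is an average of nearby cells of $A$, because the effect of a swap is nearly a log-convex function of its cell.

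\begin{definition}
The \textbf{value} of a cell $Q$ is $c(Q)=L(R(Q))-L(R(Q)\setminus\{Q\})$.
\end{definition}

\begin{proposition}\label{prop:sum}
All values are nonnegative. If $P$ is a minimal cell outside the diagram $A$, then
\[
L(A)-L(R(P))\ \ge\ \sum_{Q\in A\setminus R(P)}c(Q)\ -\ c(P).
\]
\end{proposition}
\begin{proof}
Let $f_0,f_1$ be the densities with respect to $(F_0+F_1)/2$. We may assume that both are positive, by mixing each with the constant $1$ and passing to the limit. For ordered scores $z_1<\cdots<z_n$, put
\[
r_k=\frac{f_0(z_k)f_1(z_{k+1})}{f_1(z_k)f_0(z_{k+1})}\ge1 .
\]
Undoing a left-swap at positions $k,k+1$ multiplies the integrand of $L$ by $r_k$. The integrand for a diagram $D$ is therefore that of the empty diagram times $\prod_{(i,j)\in D}r_{i+n_1-j}$. Consequently, the increase in $L$ from adding a cell $Q$ is nonnegative, and it grows with the diagram to which $Q$ is added. Every such diagram contains $R(Q)\setminus\{Q\}$, so the increase is at least $c(Q)$.

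Since $P$ is minimal, $R(P)\setminus\{P\}\subseteq A$. Remove $P$ from $R(P)$, and then add the cells of $A\setminus R(P)$ one at a time, in an order that extends $\le$.
\end{proof}

\begin{definition}
For $Q=(i,j)$ with $i,j\ge2$, let $\Gamma(Q)=(i-2)!\,(n_0-i)!\,(j-2)!\,(n_1-j)!$. A \textbf{pocket} of $A$ is a pair $(P,\alpha)$, where $P$ is a minimal cell outside $A$ and $\alpha$ is a distribution with mean $P$ on the cells of $A$ that have $i,j\ge2$. Its \textbf{cost} is
\[
\gamma(P,\alpha)=\sum_Q\alpha_Q\log\frac{\Gamma(Q)}{\Gamma(P)}+\sum_Q\alpha_Q\log\alpha_Q .
\]
\end{definition}

\begin{proposition}\label{prop:holder}
For every pocket, $c(P)\le e^{\gamma(P,\alpha)}\sum_{Q:\alpha_Q>0}c(Q)$.
\end{proposition}
\begin{proof}
The two labelings that define $c(Q)$ are $1^{n_1-j}0^{i-1}\,01\,1^{j-1}0^{n_0-i}$ and the same word with the central $01$ swapped. Fix the scores $t_1<t_2<t_3<t_4$ of the first $0$, the two central letters, and the last $1$. By Eqs.~\ref{eq:split} and~\ref{eq:average},
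\[
\Gamma(Q)\,c(Q)=\int F_1(t_1)^{n_1-j}\,F_0((t_1,t_2))^{i-2}\,F_1((t_3,t_4))^{j-2}\,(1-F_0(t_4))^{n_0-i}\,d\omega .
\]
Here $\omega$ has density $f_0(t_1)\,[f_0(t_2)f_1(t_3)-f_1(t_2)f_0(t_3)]\,f_1(t_4)$, which is nonnegative and does not depend on $Q$. The exponents are affine in $Q$, so H\"older's inequality gives
\[
\Gamma(P)\,c(P)\le\prod_Q\big(\Gamma(Q)\,c(Q)\big)^{\alpha_Q}.
\]
To finish, apply the weighted AM--GM inequality in the form familiar from geometric programming, $\prod_Q(c(Q)/\alpha_Q)^{\alpha_Q}\le\sum_Q c(Q)$, with $Q$ ranging over the support of $\alpha$.
\end{proof}

\begin{theorem}\label{thm:pockets}
Let $(P_1,\alpha^1),\ldots,(P_M,\alpha^M)$ be pockets of $A$, each of cost less than $\log M$. Suppose that the supports of the $\alpha^r$ are disjoint from one another and from $R(P_1)\cup\cdots\cup R(P_M)$. Then $\phi_A$ is dominated against $\Kc$ by a rank test.
\end{theorem}
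\begin{proof}
Let $C_r$ be the total value of the support of $\alpha^r$. Propositions~\ref{prop:sum} and~\ref{prop:holder} give
\[
L(A)-\frac1M\sum_r L(R(P_r))\ \ge\ \sum_rC_r-\frac1M\sum_rc(P_r)\ \ge\ \sum_r\Big(1-\frac{e^{\gamma(P_r,\alpha^r)}}M\Big)C_r\ \ge\ 0 .
\]
For a Gaussian shift all values are positive, and the last inequality is strict. Now apply Proposition~\ref{prop:trade}.
\end{proof}

\begin{example}
For the test at the fixed operating point $P=(i,j)$, let $\alpha$ be uniform on $(i-1,j+1)$ and $(i+1,j-1)$. Then
\[
e^{2\gamma}=\frac14\Big(1+\frac1{i-2}\Big)\Big(1+\frac1{n_0-i}\Big)\Big(1+\frac1{j-2}\Big)\Big(1+\frac1{n_1-j}\Big).
\]
The cost is negative whenever $i,j\ge5$ and $n_0-i,\ n_1-j\ge3$, so Theorem~\ref{thm:pockets} applies with $M=1$. The example in the introduction has $P=(9,9)$ and $e^\gamma=16/21$.
\end{example}

\subsection{Admissible tests are locally convex}
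The second derivative of $\log x!$ is at most $1/x$. Hence, if $i-2$, $n_0-i$, $j-2$ and $n_1-j$ are all at least $a>0$ on the support of $\alpha$, Taylor's theorem gives
\begin{equation}\label{eq:cost}
\gamma(P,\alpha)\le\frac1a\sum_Q\alpha_Q\|Q-P\|_2^2+\sum_Q\alpha_Q\log\alpha_Q .
\end{equation}

\begin{proposition}\label{prop:local}
Let $B$ be an axis-parallel lattice square of side at most $\sqrt a$, on which these four quantities are at least $a$. If some cell outside $A$ lies in the convex hull of $A\cap B$, then $\phi_A$ is dominated against $\Kc$ by a nonrandomized rank test.
\end{proposition}
\begin{proof}
The hull is downward closed within $B$, and the projections of the given cell onto the left and bottom sides of $B$ belong to $A$. So any minimal cell $P=(i,j)\notin A$ below the given one also lies in $B$ and in the hull.

The top of the hull above $P$ is not a cell of $A$. It therefore lies on a segment joining cells $(i_1,j_1),(i_2,j_2)\in A\cap B$ with $i_1<i<i_2$. Since $P\notin A$, we have $j_2<j$, and hence $j_1>j$. The cells $(i_1,j+1)$ and $(i+1,j_2)$ are also in $A\cap B$, and the segment joining them passes through or below $P$. Thus $P$ is the mean of a distribution $\alpha$ on these four cells, none of which lies in $R(P)$.

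For independent $Q,Q'\sim\alpha$, the first term of Eq.~\ref{eq:cost} is
\[
\frac{\mathbb E\|Q-Q'\|_2^2}{2a}\le\Pr(Q\ne Q')=\sum_Q\alpha_Q(1-\alpha_Q)<-\sum_Q\alpha_Q\log\alpha_Q .
\]
The cost is negative, and Theorem~\ref{thm:pockets} applies with $M=1$.
\end{proof}

\section{Weighted Kolmogorov--Smirnov Tests as $n$ Grows}
Let $\rho=n_1/n$ and $b:(0,1)\to[0,\infty)$. The \emph{weighted Kolmogorov--Smirnov test} $\phi_b$ rejects iff, for some $1\le m<n$, the number of positives among the $m$ highest scores exceeds
\[
\beta(m)=\rho m+\sqrt n\,b(m/n).
\]
A constant $b$ gives the usual test, and $b(t)\propto\sqrt{t(1-t)}$ gives the standardized one. The curvature of $\beta$ is only of order $n^{-3/2}$, so there need not be a pocket of negative cost. Instead, we find many pockets of bounded cost.

\begin{theorem}\label{thm:iff}
Let $b$ be twice continuously differentiable, and let $0<\rho_0\le1/2$.
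\begin{enumerate}
\item If $b$ is concave, then $\phi_b$ is admissible against $\Kc$ for all $n_0$ and $n_1$.
\item If $b$ is not concave, then for all sufficiently large $n$ and all $\rho\in[\rho_0,1-\rho_0]$, a rank test dominates $\phi_b$ against $\Kc$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the coordinates $(m,j)$, where $m=n_0-i+j$. This affine change preserves the integer lattice. For the first part, set $b(0)=b(1)=0$ and apply Theorem~\ref{thm:convex} to $\Omega=\{j\le\beta(m)\}$.

For the second part, choose a compact interval $I\subset(0,1)$ of positive length on which $0<\kappa_1\le b''\le\kappa_2$, and let $I'$ be its middle half. All constants below depend only on $b$ and $\rho_0$.

{\bf The diagram}: For a cell $Q$, put
\[
e(Q)=j-\beta(m)=\rho i+(1-\rho)j-\rho n_0-\sqrt n\,b(m/n).
\]
Then $\phi_b=\phi_A$, where $Q\notin A$ iff $e(Q')>0$ for some cell $Q'\le Q$. If $Q'\le Q$ and both cells have $m/n\in I$, then for large $n$,
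\begin{equation}\label{eq:steep}
e(Q)-e(Q')\ge\tfrac12\rho_0\|Q-Q'\|_1 ,
\end{equation}
because $b$ is Lipschitz on $I$. Now let $Q$ have $|e(Q)|\le2$, with $m$ within $O(\sqrt n)$ of $nI'$. Since $b\ge0$, any $Q'\le Q$ with $e(Q')>0$ is within $O(\sqrt n)$ of $Q$, so Eq.~\ref{eq:steep} applies to it. Hence such a cell $Q$ belongs to $A$ iff $e(Q)\le0$.

{\bf Many tangents have a good slope}: As $x$ runs over $nI'$, the slope $\sigma=\beta'(x)$ runs over an interval $J$ of length at least $\kappa_1|I'|/\sqrt n$. For a small constant $\delta>0$, call $\sigma$ \emph{bad} if $|\sigma-p/q|\le\delta/(q\sqrt n)$ for some reduced fraction $p/q$ with $1\le q\le\delta\sqrt n$, and \emph{good} otherwise.

We bound the bad set by the usual spacing argument for Farey fractions. Distinct fractions differ by at least $1/(qq')$, so the open intervals of radius $1/(2q\delta\sqrt n)$ around them are disjoint. The bad slopes fill a proportion $2\delta^2$ of each such interval, and a length at most $2\delta/\sqrt n$. At most two of the intervals meet $J$ without lying inside it. The bad slopes in $J$ thus have measure at most $2\delta^2|J|+4\delta/\sqrt n$, which is at most $|J|/2$ for small $\delta$. Since $\beta''\le\kappa_2n^{-3/2}$, the points $x\in nI'$ with a good slope have measure at least a constant times $n$.

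{\bf Each good slope gives a pocket}: For such an $x$, apply the area-preserving map
\[
(m,j)\ \mapsto\ \Big(\frac{m-x}{\sqrt n},\ \sqrt n\,\big(j-\beta(x)-\sigma(m-x)\big)\Big).
\]
The image of $\mathbb Z^2$ is a translate of a lattice of covolume $1$. Its shortest nonzero vector has length at least $\delta$ because $\sigma$ is good, and at most $2$ by Minkowski's theorem. The lattice lines parallel to that vector are at most $1/\delta$ apart. Every point of the plane is therefore within $r=1+1/\delta$ of the image.

On bounded sets, the boundary $j=\beta(m)$ becomes the graph of a function $g$ with $\kappa_1\xi^2/2\le g(\xi)\le\kappa_2\xi^2/2$. Put $h=2r+\kappa_2r^2$. Choose a constant $K>r$ so large that $\kappa_1(K-r)^2/2\ge4h+r$ and that the triangle with vertices $(0,-h)$ and $(\pm K,4h)$ contains the disc of radius $2r$ about $(0,h)$.

Pick lattice points $P$, $Q_0$ and $Q_\pm$ whose images are within $r$ of $(0,h)$, $(0,-h)$ and $(\pm K,4h)$. Then $P$ lies in the triangle $Q_0Q_-Q_+$, and $e(P)>0$, while $e(Q_0),e(Q_\pm)\le0$. All four points have $|e|=O(n^{-1/2})$, and for each of them $i$, $j$, $n_0-i$ and $n_1-j$ are of order $n$. By Eq.~\ref{eq:steep}, $P$ is a minimal cell outside $A$. So we have a pocket. Its diameter is $O(\sqrt n)$, and by Eq.~\ref{eq:cost} its cost is $O(1)$.

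{\bf Combining the pockets}: Choose $M$ points $x$ with good slopes, more than $2(K+r)\sqrt n$ apart, where $M$ is of order $\sqrt n$. Their pockets have disjoint supports. All the cells involved have $|e|=O(n^{-1/2})$, so by Eq.~\ref{eq:steep} no two of them are comparable. In particular, the supports avoid all the rectangles $R(P)$. The costs are bounded while $\log M\to\infty$, so Theorem~\ref{thm:pockets} applies for large $n$.
\end{proof}

\section{Fixed Operating Points without Concavity}
We now turn to the larger class $\Ks$, where a left-swap may either raise or lower the likelihood.

{\bf Intuition}: A test at a fixed operating point responds to an arbitrarily narrow spike in the empirical ROC curve. The rank of any given score is random, so a suitably oscillating spike is almost invisible to every alternative. We therefore trade rejected labelings that lie low, apart from such a spike, for accepted labelings that lie slightly higher.

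For a word $\w$ of even length $\ell$, let $\epsilon_k=1-2w_k$. Define its \emph{skew} as half the number of zeros in its first half, minus half the number in its second half. For measurable $d:[0,1]\to[-1,1]$, put
\[
\Lambda(\w)=\mathbb E\prod_{k=1}^\ell\big(1+\epsilon_k\,d(U_k)\big),\qquad V(u)=\int_0^ud,\qquad \|V\|=\int_0^1|V|,
\]
where $U_1<\cdots<U_\ell$ are uniform order statistics.

\begin{proposition}\label{prop:spike}
For every even $p\ge2$ there is a constant $C_p$ with the following property. For all sufficiently large $\ell\equiv2\pmod4$, there is a distribution $\pi$ on words of length $\ell$ and skew at least $4$ such that, for every $d$,
\[
\mathbb E_\pi\Lambda\le1+C_p\,\ell^{2-p/2}\,\|V\|.
\]
\end{proposition}
\begin{proof}
For $s=0,\ldots,p$, let $\sigma_s=2(p+5)(-1)^s\binom ps$. Put $\Sigma=\sum_s|\sigma_s|$ and $r=24\Sigma^2$. The random word contains $p+1$ blocks of length $r$, with one separating letter before, between and after them. Block $0$ ends at position $\ell/2$.

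The $p+2$ separators are independent fair bits. Block $s$ is uniform among words with $\sum\epsilon_k=\sigma_s$. The two remaining stretches at the ends have even length, and each is uniform among words with $\sum\epsilon_k=0$. Since $\sum_s\sigma_s=0$, the skew is at least $(2\sigma_0-p-2)/4\ge4$.

Condition on the values $U_k$ at the separators, and let $d_s$ be the mean of $d$ between the two that enclose block $s$. Each separator contributes an average factor $1$ to $\Lambda$. By the calculation behind Eq.~\ref{eq:average}, each end stretch contributes at most $1$, and block $s$ contributes
\[
(1+d_s)^{(r+\sigma_s)/2}(1-d_s)^{(r-\sigma_s)/2}\le\exp(\sigma_sd_s-rd_s^2/4).
\]
Let $\chi$ clip its argument to $[-1/(2\Sigma),1/(2\Sigma)]$. We claim that
\begin{equation}\label{eq:clip}
\exp\sum_s(\sigma_sd_s-rd_s^2/4)\le1+\sum_s\sigma_s\chi(d_s).
\end{equation}
Put $a=\sum_s\sigma_sd_s$ and $\tau=\Sigma\max_s|d_s|\ge|a|$. The left side is at most $e^{a-6\tau^2}$. If $\tau\le1/2$, there is no clipping, and $e^{a-a^2}\le1+a$. If $\tau>1/2$, the left side is at most $e^{-1}$ and the right side is at least $1/2$. This proves the claim.

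It remains to average Eq.~\ref{eq:clip}. Block $s$ is enclosed by the positions $k_s=k_0+s(r+1)$ and $k_{s+1}$. With $N=\ell-r-2$, $g=v-u$ and $\xi=u/(1-g)$, the density of $(U_{k_s},U_{k_{s+1}})$ at $(u,v)$ is
\[
\frac{\ell!}{r!\,N!}\,g^r(1-g)^N\,\Pr\big(\mathrm{Bin}(N,\xi)=k_s-1\big).
\]
For $\xi\in[1/4,3/4]$, Fourier inversion gives
\[
\Big|\sum_s\sigma_s\Pr(\mathrm{Bin}(N,\xi)=k_s-1)\Big|\le\frac{\sigma_0}{2\pi}\int_{-\pi}^{\pi}\big|1-e^{\mathrm i(r+1)\omega}\big|^p\,\big|1-\xi+\xi e^{\mathrm i\omega}\big|^N d\omega=O(\ell^{-p/2}).
\]
For other $\xi$, each term is exponentially small in $\ell$, because $k_s=N/2+O(1)$. Finally, when $d$ is averaged over $(u,v)$ and clipped, the result is at most $(|V(u)|+|V(v)|)/g$ in absolute value, and
\[
\frac{\ell!}{r!\,N!}\int_0^1g^{r-1}(1-g)^N\,dg=\frac{\ell(\ell-1)}r .
\]
Together these give $|\mathbb E\sum_s\sigma_s\chi(d_s)|\le C_p\,\ell^{2-p/2}\|V\|$.
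\end{proof}

\begin{theorem}\label{thm:fixed}
For every $\varepsilon>0$, the following holds for all sufficiently large $n$. If $i$, $j$, $n_0-i$ and $n_1-j$ are all at least $n^\varepsilon$, then the test at the fixed operating point $(i,j)$ is dominated against $\Ks$ by a rank test.
\end{theorem}
\begin{proof}
The test rejects iff the first $k=i+n_1-j$ labels include at least $i$ zeros. Choose $\ell\equiv2\pmod4$ between $n^\varepsilon/8$ and $n^\varepsilon/4$, and put $\kappa=n^{-4}$. Choose $p$, depending only on $\varepsilon$, such that $C_p\ell^{2-p/2}\le\kappa/2$ for large $n$.

{\bf The labelings}: We use labelings ${\bf u}\,1\,\w\,1\,{\bf v}$, where the \emph{window} $\w$ occupies positions $k-\ell/2+1,\ldots,k+\ell/2$. The \emph{level} $h$ is the number of zeros in ${\bf u}$ plus half the number in $\w$. The first $k$ labels then contain $h+\operatorname{skew}(\w)$ zeros.

Given $h$ and $\w$, the numbers of zeros and ones in ${\bf u}$ and ${\bf v}$ are determined. They are all positive for $i-\ell\le h\le i-1$. We always draw ${\bf u}$ and ${\bf v}$ uniformly subject to these counts. Where two levels are offered below, we use the one that makes the counts integers.
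\begin{itemize}
\item Under $\mu$, the window is drawn from $\pi$, and $h\in\{i-3,\ i-7/2\}$.
\item Under $\nu_1$, the window is $0^\ell$ or $1^\ell$ with equal probability, and $h=i-1$.
\item Under $\nu_2$, the window $\w$ has probability $2^{-\ell}\big(1+\sum_r\epsilon_r\frac{\ell-r}{\ell(\ell-1)}\big)$, and $h\in\{i-\ell,\ i-\ell+1/2\}$.
\end{itemize}
Let $\nu=(1-\kappa)\nu_1+\kappa\nu_2$. The test rejects on the support of $\mu$. It accepts on the support of $\nu$, since constant words have skew $0$ and no skew exceeds $\ell/4$. By Proposition~\ref{prop:trade}, it suffices to compare $L(\nu)$ with $L(\mu)$.

{\bf Their likelihoods}: Fix the scores $t<t'$ of the two ones that enclose the window. For $c\in\{0,1\}$, put
\[
x_c=F_c(t),\qquad \bar x_c=1-F_c(t'),\qquad q_c=F_c((t,t')),\qquad a_c=(x_c\bar x_c)^{-1/2}.
\]
Let $q=q_0+q_1$ and $S=a_0q_0+a_1q_1$. Pairs $(t,t')$ at which $q$ or some $x_c$ or $\bar x_c$ vanishes contribute nothing, and we omit them. Since the alternative lies in $\Ks$, both terms of
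\[
\theta=\log(x_0/x_1)+\log(\bar x_1/\bar x_0)
\]
are nonnegative.

On $(t,t')$, define the probability measure $H=(a_0F_0+a_1F_1)/S$, and let $d$ be the density of $(a_0F_0-a_1F_1)/S$ with respect to $H$. Identifying $(t,t')$ with $[0,1]$ through the distribution function of $H$ defines $V$ and $\Lambda$. By Eqs.~\ref{eq:split} and~\ref{eq:average}, the average of $L$ at level $h$ with window $\w$ is
\[
\iint B\,e^{(h-i+3)\theta}\,\Lambda(\w)\,dF_1(t)\,dF_1(t'),\qquad B\propto x_0^{\,i-3}\,x_1^{\,n_1-j+2}\,\bar x_0^{\,n_0-i+3}\,\bar x_1^{\,j-4}\,S^\ell .
\]
The constant of proportionality depends only on the lengths of ${\bf u}$, $\w$ and ${\bf v}$. From now on we omit $dF_1(t)\,dF_1(t')$.

The mean of $\Lambda$ is at most $1+\kappa\|V\|/2$ under $\mu$. Under $\nu_1$ it is $\frac12(1+V(1))^\ell+\frac12(1-V(1))^\ell\ge1$. Under $\nu_2$ it is
\[
1+\sum_r\frac{\ell-r}{\ell(\ell-1)}\,\mathbb E\,d(U_r)=1+\int_0^1(1-u)\,d(u)\,du=1+\int_0^1V .
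\]
Therefore $L(\nu)-L(\mu)\ge\iint BG$, where
\begin{align*}
G&=(1-\kappa)e^{2\theta}+\kappa e^{-\ell\theta}\Big(1+\int_0^1 V\Big)-1-\frac\kappa2\|V\|\\
&\ge\frac32\theta+\frac\kappa2\|V\|-2\kappa\sup\max(-V,0).
\end{align*}
The last step uses $e^x\ge1+x$ and $|V|\le1$.

{\bf Using the stochastic order}: Write $\Delta=F_0-F_1\ge0$ and $s=S/\min(a_0,a_1)$. Since $|\log(a_0/a_1)|\le\theta/2$, we have $q\le s\le e^{\theta/2}q$. For $z\in(t,t')$, we also have
\begin{equation}\label{eq:V}
\Big|V(z)-\frac{\Delta(z)-\Delta(t)}s\Big|\le\frac\theta2,\qquad\Delta(t)\le x_0\theta .
\end{equation}
Thus $-V\le\theta/2+\min(1,\Delta(t)/q)$. Let
\[
\mathcal T=\{(t,t'):\ \theta\le1/n\ \text{ and }\ q\le x_0/n^2\}.
\]
Outside $\mathcal T$ we have $\min(1,\Delta(t)/q)\le n^2\theta$. It follows that
\begin{equation}\label{eq:main}
L(\nu)-L(\mu)\ \ge\ \frac12\iint B\,(\theta+\kappa\|V\|)\ -\ 2\kappa\iint_{\mathcal T}B\,\frac{\Delta(t)}q .
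\end{equation}

{\bf Narrow windows are negligible}: We compare each window in $\mathcal T$ with wider ones. Below, $C$ denotes absolute constants. Take $(z,t')\in\mathcal T$, write $x=F_0(z)$, and let
\[
J(z)=\{t:\ (1-2/n)F_1(z)\le F_1(t)\le(1-1/n)F_1(z)\}.
\]
Since $\theta\le1/n$, we have $F_1(z)\ge(1-1/n)x$, and so $F_1(J(z))\ge x/(2n)$.

For $t\in J(z)$, mark the quantities of the window $(t,t')$ with a tilde. Because $F_0\ge F_1$, both $\tilde x_0$ and $\tilde x_1$ lie in $[(1-3/n)x,\,x]$. Hence $x/(2n)\le\tilde q\le6x/n$, and the numbers $a_0,a_1,\tilde a_0,\tilde a_1$ agree up to factors $1+O(1/n)$. This gives $S/\tilde S\le3nq/x\le3/n$. The remaining factors of $B$ and $\tilde B$ have total degree at most $n$, so they agree up to a constant factor. Therefore
\[
B/q\le C\,(3/n)^{\ell-1}\,(n/x)\,\tilde B .
\]
Eq.~\ref{eq:V} for the wider window gives $\Delta(z)\le Cx\,(|\tilde V(z)|+\tilde\theta)$. Moreover, $dF_1(z)\le\tilde s\,d\tilde H(z)\le C(x/n)\,d\tilde H(z)$.

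Multiply the bounds on $B/q$ and $\Delta(z)$, and average over $t\in J(z)$ with respect to $F_1$. Then integrate over $\mathcal T$, performing the integral in $z$ first. The result is
\[
\iint_{\mathcal T}B\,\frac{\Delta}q\ \le\ Cn\,(3/n)^{\ell-1}\iint B\,(\|V\|+\theta).
\]
The factor in front tends to $0$. By Eq.~\ref{eq:main}, $L(\nu)-L(\mu)\ge\frac14\iint B\theta\ge0$ for all large $n$, uniformly over $\Ks$. For a Gaussian shift, $B$ and $\theta$ are everywhere positive, so the inequality is strict.
\end{proof}

At any fixed significance level, and with class proportions bounded away from $0$, the four counts of the one-sided median test are of order $n$. Theorem~\ref{thm:fixed} therefore shows that this test is inadmissible in the classical continuous two-sample problem for all large samples. It also covers false positive rates that tend to zero, as long as at least $n^\varepsilon$ false positives are allowed.

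\section{Summary \& Future Work}
By assigning a likelihood value to each left-swap, we have related the admissibility of threshold tests to the convexity of their sets of accepted operating points. Convexity is always sufficient. Against concave ROC curves, local convexity is necessary, and a smoothly weighted Kolmogorov--Smirnov test is admissible in large samples exactly when its boundary is concave. Tests at a fixed operating point remain inadmissible in large samples against all stochastically ordered alternatives.

Two limitations remain. First, we proved the second part of Theorem~\ref{thm:iff} for $\Kc$ only, and we do not know whether it holds for $\Ks$. Second, our dominating tests move only one labeling's worth of null probability. They decide admissibility, but they do not show how much power can be gained while losing none elsewhere.

\end{document}
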